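# A Computational Perspective on Decision-Focused Learning: Every Loss That Beats Least Squares Contains a Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning seeks training losses that track decision regret more closely than least squares does, and recent methods try to obtain them without a solver in the training loop. We show that such a loss is itself a solver. Consider any set of feasible decisions in $\{0,1\}^N$, and a loss that improves on the least-squares guarantee by a factor $\Gamma$ at a single margin. Its optimal training values, on featureless datasets with $2N$ fixed labels, can be decoded into solutions of the downstream problem with error $\mathrm{poly}(N)/\Gamma$. We assume neither convexity nor smoothness, and the map from predictions to decisions may call an exact solver. A dichotomy follows for every class of 0/1 problems. Among losses trainable in polynomial time, the best exponent in a regret bound is $1$ if the class has a randomized pseudo-polynomial algorithm, and is exactly $1/2$ otherwise. The dichotomy extends to margin conditions and to precomputed solver output. For general pick-one problems, least squares is optimal up to an absolute constant unless $\mathrm{NP}=\mathrm{RP}$. Finally, we characterize unconditionally when a separable loss can beat the square root. Dual-guided losses with frozen multipliers cannot do so on any instance whose constraints couple the groups.

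## 1 Introduction

In Predict-then-Optimize, a model estimates the rewards of an optimization problem and a solver turns the estimates into a decision (Elmachtoub and Grigas, 2022). The two-stage approach fits the model by least squares. It never consults the solver during training, and it bounds decision regret by the square root of the excess loss. Training on decision regret itself gives a linear bound, but every evaluation requires a solve.

Much recent work in decision-focused learning (DFL) looks for a loss with the cost of the first approach and the guarantee of the second. The Dual-Guided Loss (DGL) of Rodriguez-Diaz, Bansak and Paulson (2025) makes both aims explicit. Their regret bound is linear up to a temperature term. It holds for integral polytopes, under a margin assumption, with multipliers that are optimal for the current prediction. Their algorithms gain speed by freezing those multipliers, possibly after one solve per label. This raises a general question: *once the solver leaves the loop, can any loss keep a better guarantee than least squares?*

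Hardness of the downstream problem does not by itself answer this. The solver is still available at decision time, and least squares is both cheap and consistent for NP-hard problems. One could hope to improve the loss while leaving all of the hard computation to decision time. We prove that this is impossible, and that the threshold is exactly the least-squares rate. Our contributions are the following.

- **From a loss to a solver.** We give an algorithm that optimizes over any 0/1 feasible set, given one feasible point, feasibility checks, and the optimal values of a sufficiently well calibrated loss (Theorem 1).
- **A dichotomy for regret bounds.** For every problem class, either decision regret itself is trainable, or no trainable loss has a better exponent than least squares (Theorem 2). On general pick-one problems, even the dependence on the dimension cannot be improved (Theorem 3).
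- **The limits of frozen duals.** A separable loss can beat the square root if and only if each edge direction of the decision polytope is visible to one of its terms (Theorem 4). This applies to easy problems such as matching, and needs no complexity assumption.

## 2 Related Work

**Decision-Focused Learning Without the Solver.** Solver calls have been replaced by cached solutions (Mulamba et al., 2021), losses learned offline (Shah et al., 2022), the local geometry of precomputed optima (Tang and Khalil, 2024; Berden et al., 2025), and dual variables (Rodriguez-Diaz et al., 2025). The WISE loss of Wan and Liu (2026) uses no solves and has a square-root regret bound. This is also the order known for least squares (Hu et al., 2022) and, under distributional assumptions, for SPO+ on polytopes (Liu and Grigas, 2021). We show that no trainable loss improves this order on hard problems.

**Surrogate Regret Bounds.** If computation is ignored, every discrete problem has a convex surrogate with a linear bound. It can be polyhedral (Finocchiaro et al., 2019; Frongillo and Waggoner, 2021) or smooth (Cao et al., 2025; Mohri and Zhong, 2026). Cao et al. build the optimal value of the target problem into their loss, and Theorem 1 shows that something of this kind is forced.

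The square-root lower bounds we know of assume smoothness and curvature (Frongillo and Waggoner, 2021; Mao et al., 2024), or concern estimating a whole probability vector (Bao and Takatsu, 2025). Frongillo and Waggoner observe that published bounds tend to be either linear or square-root. Theorem 2 proves such a dichotomy for the best bound that is computationally attainable. Osokin et al. (2017) stress that calibration must be normalized and weighed against optimization cost, and we follow that view. Measuring a loss by midpoint gaps of its Bayes risk is standard; see Bao and Takatsu (2025). Corro (2023) proves that particular separable losses are inconsistent.

**List Decoding and Augmentation.** That a short list of possible answers can suffice to solve a hard problem is a theme of Cai and Hemachandra (1989) and Sivakumar (1999). Our decoder is an error-free variant of prefix-by-prefix list decoding (Goldreich and Levin, 1989; Goldreich et al., 2000). We also adapt the isolation lemma (Mulmuley et al., 1987) and augmentation by best ratio (Schulz and Weismantel, 2002). Pseudo-polynomial solvability also characterizes polynomial smoothed complexity (Beier and Vöcking, 2006). The new step here is to read the curvature of a Bayes risk as a list-decodable encoding of an improving solution.

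## 3 Problem Description

### 3.1 Learning Task

Let $X\subseteq\{0,1\}^N$ be a nonempty set of decisions. For a reward vector $c$, define

$$\sigma(c)=\max_{x\in X}c^\top x,\qquad r(x,c)=\sigma(c)-c^\top x .$$

The *margin* $m(c)$ is the gap between the values of the best and second-best decisions. It is $0$ at a tie and $\infty$ if $|X|=1$.

Labels are reward vectors $y\in\mathcal Y=[-1,1]^N$. A *surrogate* consists of a set $U$ of predictions, a loss $L:U\times\mathcal Y\to[0,\infty)$, and a link $\psi:U\to X$. Usually $U=\mathbb R^N$ and $\psi$ is the solver, but we allow any $U$ and $\psi$. For a finitely supported distribution $p$ on $\mathcal Y$, with mean $\mu_p$, put

$$H(p)=\inf_{u\in U}\mathbb E_{y\sim p}L(u,y),\qquad E(u,p)=\mathbb E_{y\sim p}L(u,y)-H(p).$$

The *Bayes risk* $H$ is concave. It is the optimal training loss on a weighted dataset without features.

For a finitely supported distribution of features and labels $(w,y)$, let $p_w$ be the law of $y$ given $w$, and $\mu_w$ its mean. A model $\pi$ maps features to predictions, and has

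$$\mathrm{Regret}(\pi)=\mathbb E_w\,r\big(\psi(\pi(w)),\mu_w\big),\qquad \mathrm{Excess}(\pi)=\mathbb E_w\,E(\pi(w),p_w).$$

Regret against the hindsight optimum differs from this by a term that does not depend on $\pi$.

We measure alignment by the least that the loss charges for a wrong decision when the right one leads by $\gamma$:

$$\delta_L(\gamma)=\inf\{E(u,p):\ m(\mu_p)\ge\gamma,\ \ r(\psi(u),\mu_p)>0\}.$$

For least squares, $L(u,y)=\|u-y\|_2^2/N$ and $\psi$ is the solver. If $x^*$ is optimal for $\mu_p$, then

$$r(\psi(u),\mu_p)\le(\mu_p-u)^\top(x^*-\psi(u))\le N\sqrt{E(u,p)},\qquad\text{so}\qquad \delta_L(\gamma)\ge(\gamma/N)^2. \tag{1}$$

### 3.2 Downstream Problems Considered

Theorems 1, 2 and 4 allow arbitrary 0/1 feasible sets. Our running example is the *pick-one problem* for which DGL was designed. Given a partition $\mathcal G$ of $[N]$ into groups, its feasible set is

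$$X=\Big\{x\in\{0,1\}^N:\ Ax\le b,\ \ \sum_{i\in g}x_i=1\ \text{ for all } g\in\mathcal G\Big\}. \tag{2}$$

A *problem class* assigns a feasible set to each instance $I$, where $N$ is at most the encoding length $|I|$. The class is *pseudo-polynomial* if a randomized algorithm finds an optimum for every integer $c$, with probability at least $2/3$, in time $\mathrm{poly}(|I|,\|c\|_\infty)$. By scaling and rounding, this is equivalent to achieving $r(x,c)\le\eta$ for rational $c\in[-1,1]^N$ in time polynomial in the input length and $1/\eta$.

## 4 Method

We first turn a loss into a solver, then derive the limits on regret bounds, and finally treat dual-guided losses. Proofs are in the Appendix. We use three assumptions.

**A1. Normalized loss.** $H(p)\le1$ for every $p$.

**A2. Checkable feasibility.** In time $\mathrm{poly}(|I|)$ one can test membership in $X$ and produce one point of $X$.

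**A3. Trainability.** Given $I$, a rational $p$ and $\eta>0$, a randomized algorithm estimates $H(p)$ within $\eta$, with probability at least $2/3$, in time polynomial in the input length and $1/\eta$.

All surrogates below satisfy A1, and all classes satisfy A2. Assumption A1 fixes the scale of the loss. It holds whenever some prediction has loss at most $1$ on every label, so $L$ may be unbounded. A family of surrogates, one for each instance, is *trainable* if it satisfies A3. This only asks that the optimal loss of a constant model can be computed. It places no limit on the cost of the link.

### 4.1 From a Loss to a Solver

**Theorem 1.** *There is a randomized algorithm with the following property. It is given a point of $X$, a membership oracle for $X$, a rational $c\in[-1,1]^N$, and rationals $0<\delta\le\gamma$. It also has an oracle that returns $H(p)$ within $\delta/32$ for distributions $p$ on $\{\pm e_1,\dots,\pm e_N\}$, where $H$ is the Bayes risk of any surrogate with $\delta_L(\gamma)\ge\delta$. With probability at least $3/4$, it returns $x\in X$ with*

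$$r(x,c)\le 2^{15}N^6\,\gamma^2/\delta .$$

*Its running time is polynomial in $N$, $\gamma/\delta$ and the input length.*

Let $\Gamma=\delta/(\gamma/N)^2$ be the gain over the guarantee (1). The error in Theorem 1 is then $2^{15}N^8/\Gamma$.

The idea is as follows. Move the label distribution along a line on which the current decision stops being optimal at an unknown point $t^*$. The Bayes risk must bend at $t^*$. A bounded concave function can bend only so much in total, and least squares spends this budget evenly. A better loss must concentrate it, so the places where it bends sharply form a short list that contains $t^*$.

One list says little. However, after a random perturbation, $t^*$ is locally a linear function of the rewards, and its coefficients identify an improving decision. Varying the rewards gives a short list for many linear measurements of that decision, which is enough to recover it.

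> **Algorithm 1: Solving with a loss** (parameters are set in Appendix B)
>
> Start from a feasible $x$ and repeat:
> 1. Compute the gain from flipping each coordinate of $x$, and perturb the gains at random.
> 2. For a given shift of the gains, charge a price $t$ per flip, and list the prices at which $H$ bends sharply.
> 3. Decode the lists from adaptively chosen shifts into candidate sets of flips.
> 4. Move to the best feasible candidate if it improves on $x$.

### 4.2 Regret Guarantees

For $\kappa\ge0$, a data distribution satisfies the *$\kappa$-margin condition* if $\Pr[m(\mu_w)\le t]\le t^\kappa$ for all $t\in(0,1)$. For $\kappa=0$ this is no restriction. A family of surrogates has *exponent* $\alpha\in(0,1]$ at $\kappa$ if, for some polynomial $C$,

$$\mathrm{Regret}(\pi)\le C(|I|)\;\mathrm{Excess}(\pi)^{\alpha} \tag{3}$$

for all instances, all distributions satisfying the condition, and all models.

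**Theorem 2 (Dichotomy).** *Fix a problem class and $\kappa\ge0$, and let $\alpha_\kappa=(1+\kappa)/(2+\kappa)$.*

1. *Least squares is trainable and has exponent $\alpha_\kappa$.*
2. *If some trainable family has an exponent greater than $\alpha_\kappa$, then the class is pseudo-polynomial.*
3. *If the class is pseudo-polynomial, then the decision loss $L(u,y)=(N-y^\top\psi(u))/(2N)$, with the solver as link, is trainable and has exponent $1$.*

*In particular, without a margin condition the best trainable exponent is either $1/2$ or $1$.*

Parts 1 and 3 are routine, and part 2 is the substance. A hard margin does not remove the barrier. If $m(\mu_w)\ge\gamma$ always holds, then (1) gives $\mathrm{Regret}\le N^2\gamma^{-1}\mathrm{Excess}$. The proof shows that replacing $\gamma^{-1}$ by $\mathrm{poly}(|I|)\,\gamma^{-\beta}$, for all $\gamma\in(0,1)$ and some $\beta<1$, also makes the class pseudo-polynomial.

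Theorem 2 leaves room for gains that are polynomial in $N$. On general pick-one problems these are impossible too.

**Theorem 3.** *Consider the class of problems (2) with groups of size two, each presented with a feasible point. Let $\varepsilon=\varepsilon(N)\le1/32$ be positive, rational and computable in time $\mathrm{poly}(N)$, with $1/\varepsilon$ polynomially bounded. Unless $\mathrm{NP}=\mathrm{RP}$, every trainable family has instances with arbitrarily large $N$ on which*

$$\delta_L(\varepsilon N)<2^{15}\varepsilon^2 .$$

By (1), least squares achieves $\delta_L(\varepsilon N)\ge\varepsilon^2$ on every instance.

### 4.3 Learning with Dual-Guided Losses

For matching and shortest path, solving is easy and Theorem 2 permits a linear bound. Here the relevant restriction is structural. Between refreshes, DGL is a sum of terms, each of which sees one group and a vector of multipliers. We determine exactly what such sums can achieve.

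Fix arbitrary functions $\phi_1,\dots,\phi_J$ on $\mathcal Y$, called *views*. A surrogate is *separable* if $U=\prod_jU_j$ and

$$L(u,y)=\sum_{j=1}^J L_j\big(u_j,\phi_j(y)\big),\qquad L_j\ge0 .$$

The link is still arbitrary. An *edge direction* is a difference $d=x'-x$ of adjacent vertices of $\mathrm{conv}(X)$. It is *visible* if $d^\top y$ is a function of $\phi_j(y)$ for some $j$.

**Theorem 4.** *Fix the views and a set $X$ with $|X|\ge2$.*

1. *If every edge direction is visible, then some separable surrogate, affine in $u$, satisfies $\mathrm{Regret}\le C\cdot\mathrm{Excess}$.*
2. *Otherwise, every separable surrogate satisfies $\delta_L(\gamma)\le C\gamma^2$ for all $0<\gamma\le\gamma_0$. None then satisfies (3) with $\alpha>\alpha_\kappa$, whatever the constant in (3).*

*The constants $C$ and $\gamma_0>0$ depend only on $X$ and the views.*

Call an instance of (2) *coupled* if $X$ is not the product of its projections onto the groups.

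**Corollary 1.** *Let the instance be coupled, and let $\chi(y)$ be any side information that is constant on some nonempty open set of labels. Then the views $\phi_g(y)=(y_g,\chi(y))$, $g\in\mathcal G$, fall under part 2 of Theorem 4.*

The dual-adjusted DGL with a squared-error term has group terms

$$-\big(y_g-(A^\top\lambda)_g\big)^\top\mathrm{softmax}\big((u_g-(A^\top\lambda)_g)/\tau\big)+\nu\|u_g-y_g\|_2^2 .$$

Corollary 1 covers it, and the unadjusted version, for all $\tau>0$ and $\nu\ge0$. The proof uses only finitely many labels, on which shifting and rescaling ensure nonnegativity and A1. There are two ways to freeze $\lambda$.

- **Multipliers from an earlier model.** These are constant given the features, so $\chi$ is constant.
- **Multipliers from the label.** Let $\chi(y)$ consist of the minimum-norm optimal multiplier and the optimal decision. For $x^0\in X$ and $y$ near $x^0-\frac12\mathbf 1$, the groupwise maximizer is $x^0$, which is feasible. So $\chi(y)=(0,x^0)$ on an open set.

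This does not contradict the bound of Rodriguez-Diaz et al., in which the multipliers follow the prediction and a margin is assumed. It shows that no choice of group terms gives a margin-free linear bound once the multipliers are frozen.

## 5 Time Complexity Analysis

The following kinds of loss are trainable whenever they can be evaluated in polynomial time.

- **Losses with an explicit minimizer.** If an efficiently computable statistic of $p$ minimizes the loss, evaluate the loss there. This covers least squares and WISE.
- **Convex losses.** Suppose the loss is convex on a box, with polynomially bounded dimension, side lengths and Lipschitz constant. The ellipsoid method computes $H$ in time polynomial in the input length and $\log(1/\eta)$ (Grötschel et al., 1988). Evaluating the loss may involve solving an LP relaxation.
- **Separable losses.** Under the same bounds, blocks of bounded dimension can be minimized by grid search, with no need for convexity.

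Faster training gives a stronger conclusion.

**Corollary 2.** *Suppose a family has exponent $1$ and satisfies A3 with $\log(1/\eta)$ in place of $1/\eta$. Then the class can be solved exactly in randomized polynomial time.*

Many methods spend solver time before training starts. Call a family *trainable with preprocessing* if the algorithm in A3 also receives a string of length $\mathrm{poly}(|I|)$ that depends arbitrarily on $I$. We require it to work only on the labels $\pm e_i$. The string can hold exact optima, multipliers or a learned loss for each of these labels, as well as a solution cache.

**Corollary 3.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no family that is trainable with preprocessing has an exponent greater than $\alpha_\kappa$ for three-dimensional assignment or for the traveling salesman problem.*

**Tightness of the Reduction.** An algorithm with additive error $\eta$ computes the Bayes risk of the decision loss within $\eta/(2N)$. That loss has $\delta_L(\gamma)\ge\gamma/(2N)$. Taking $\gamma=32\eta$ and $\delta=\gamma/(2N)$ gives the oracle of Theorem 1 with gain $\Gamma=N/(64\eta)$. Up to powers of $N$, gaining a factor $\Gamma$ over least squares is therefore equivalent to solving the downstream problem with error $1/\Gamma$.

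## 6 Benchmark Problems

Table 1 applies the results to common downstream problems. Appendix A gives the formulations. For pick-one problems, the dichotomy falls between one global constraint and two.

**Table 1.** Best exponent without a margin condition, assuming $\mathrm{NP}\ne\mathrm{RP}$.

| Problem class | Best trainable exponent |
|---|---|
| Many-to-one matching; shortest path in an acyclic graph | $1$ |
| Knapsack; any problem (2) with one global constraint | $1$ |
| Knapsack with two constraints | $1/2$ |
| Matching families of different sizes to locations | $1/2$ |
| Three-dimensional assignment; traveling salesman | $1/2$ |

For knapsack, the linear bound comes from an approximation scheme. Under the same assumption, Corollary 2 shows that none of the convex losses described in Section 5 attains it. On every coupled pick-one instance, including those in the first two rows, losses with frozen duals have exponent at most $1/2$.

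## 7 Discussion

The solver can be moved into an approximation scheme or into the minimization of the loss. It cannot be removed while keeping a regret bound of better order than that of least squares. When the downstream problem is not pseudo-polynomial, the search for a trainable loss with such a bound cannot succeed.

Our results concern bounds that hold for all models and for all distributions satisfying a margin condition. They do not rule out gains on particular data or within a misspecified model class, and they are not sample complexity bounds. They suggest that explanations for the empirical success of solver-free methods should use such structure. Training that calls an exact solver for a hard problem at the current prediction falls outside A3, as it must.

Two quantitative questions remain. We have not optimized the power of $N$ in Theorem 1. We also do not know whether knapsack admits an exponent strictly between $1/2$ and $1$ when training time must be polynomial in $\log(1/\eta)$.

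---

# Supplementary Materials

## A Problem Formulations

The facts in this section are standard (Garey and Johnson, 1979; Kellerer et al., 2004). A free binary variable fits (2) by forming a group with its complement. If a class is NP-hard with 0/1 rewards, then it is not pseudo-polynomial unless $\mathrm{NP}=\mathrm{RP}$.

**One global constraint.** For integer rewards, a dynamic program over the groups finds the least resource use for each total reward. So the class is pseudo-polynomial.

**Two-constraint knapsack.** Given $2k$ positive integers $a_i$ with sum $2S$, it is NP-complete to decide whether some $k$ of them sum to $S$. Impose

$$\sum_ia_ix_i\le S,\qquad \sum_i(2S-a_i)x_i\le 2kS-S .$$

Adding these gives $\sum_ix_i\le k$, with equality exactly when both are tight. So maximizing $\sum_ix_i$ is NP-hard. The point $0$ is feasible.

**Families of different sizes.** Each family picks a capacitated location or stays unassigned. With reward $1$ for each placed family, deciding whether all can be placed is bin packing.

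**Three-dimensional assignment and tours.** In the first problem, each $i\in[n]$ picks a pair $(j,k)\in[n]^2$, and each $j$ and each $k$ is used at most once. In the second, $X$ is the set of tours of the complete graph on $n$ vertices. With 0/1 rewards, these express three-dimensional matching and Hamiltonian cycle. In both cases $X$ depends only on $n$.

## B Proof of Theorem 1

We need four lemmas. The first says that the Bayes risk bends across a decision boundary.

**Lemma 1.** *Suppose the means of $p_-$ and $p_+$ have margin at least $\gamma>0$ and different optimal decisions. Then*

$$2H\big(\tfrac12p_-+\tfrac12p_+\big)-H(p_-)-H(p_+)\ge\delta_L(\gamma).$$

*Proof.* The left side equals $\inf_u[E(u,p_-)+E(u,p_+)]$. Both terms are nonnegative, and $\psi(u)$ is suboptimal for at least one of the two means. ∎

The second says that sharp bends are few and easy to find.

**Lemma 2.** *Let $f:[-4,4]\to[0,1]$ be concave, $0<h\le1/2$ and $\delta>0$. For integers $j$ with $|jh|\le2$, put*

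$$\Delta_j=2f(jh)-f((j-2)h)-f((j+2)h).$$

*From $O((1+h/\delta)\log(1/h))$ evaluations of $f$, each with error at most $\delta/32$, one can compute a list of at most $16h/\delta$ integers that contains every $j$ with $\Delta_j\ge\delta$.*

*Proof.* Concavity gives $\Delta_j\ge0$. It also places every slope of $f$ on $[-3,3]$ between $f(4)-f(3)\ge-1$ and $f(-3)-f(-4)\le1$. Write $f_j=f(jh)$ and $\Phi_j=(f_j-f_{j-2})+(f_{j+1}-f_{j-1})$. Then $\Delta_j=\Phi_j-\Phi_{j+1}$, and each $\Phi_j$ that occurs satisfies $|\Phi_j|\le4h$.

Hence $\sum_j\Delta_j\le8h$. Moreover, the sum over any interval of indices can be estimated within $\delta/4$ from eight evaluations.

Start with the full interval of indices. Keep an interval if its estimate is at least $3\delta/4$, and bisect each kept interval that is not a singleton. A kept interval has true sum at least $\delta/2$, so any disjoint family of kept intervals has at most $16h/\delta$ members. This bounds both the work at each depth and the number of kept singletons. An interval containing an index with $\Delta_j\ge\delta$ is always kept. Output the kept singletons. ∎

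The third recovers a binary vector from short lists of its linear measurements.

**Lemma 3.** *Let $K\ge2$. Suppose an oracle answers each $a\in\{0,\dots,K-1\}^n$ with at most $K/2$ residues modulo $K$. With at most $nK$ queries and in time $\mathrm{poly}(n,K)$, one can compute a set of fewer than $K$ vectors. This set contains every $d\in\{0,1\}^n$ for which each answer includes $a^\top d\bmod K$.*

*Proof.* We first show that, for any $K$ distinct vectors in $\{0,1\}^i$, we can find $a$ on which they take more than $K/2$ distinct residues. Choose $a_1,\dots,a_i$ in order. At step $l$, consider the pairs of vectors whose last differing coordinate is $l$. They differ there by $\pm1$, so each such pair has equal residues for exactly one value of $a_l$, whatever the later choices. Choose $a_l$ so that at most a $1/K$ fraction of these pairs collide. In total at most $\binom K2/K=(K-1)/2$ pairs collide. Hence there are at least $K-(K-1)/2>K/2$ distinct residues.

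Now maintain a set of candidate prefixes, starting with the empty prefix. At stage $i$, extend each candidate by $0$ and by $1$. While at least $K$ candidates remain, pick $K$ of them, construct $a$ as above, pad it with zeros, and query it. Delete every candidate whose residue is not in the answer.

Each query deletes at least one candidate. A stage starts with fewer than $2K$ candidates, so it uses at most $K$ queries. A prefix of a vector $d$ as in the statement is never deleted. ∎

The fourth is an isolation lemma for averages. For $v\in\mathbb R^N$ and nonempty $D\subseteq[N]$, write $\mathrm{avg}_v(D)=|D|^{-1}\sum_{i\in D}v_i$.

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of nonempty subsets of $[N]$, let $v\in\mathbb R^N$, and let $\rho>0$. Put $v_i'=v_i+3N\rho\,\zeta_i$, where the $\zeta_i$ are independent and uniform on $\{0,\dots,2N-1\}$. With probability at least $1/2$, some $D^*\in\mathcal F$ satisfies $\mathrm{avg}_{v'}(D^*)>\mathrm{avg}_{v'}(D)+\rho$ for every other $D\in\mathcal F$.*

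*Proof.* Fix an index $i$ that lies in some but not all members of $\mathcal F$, and condition on all $\zeta_l$ with $l\ne i$. The best average among sets that avoid $i$ is then fixed. The best average among sets that contain $i$ rises by at least $3\rho$ whenever $\zeta_i$ rises by $1$. So the two are within $\rho$ of each other for at most one value of $\zeta_i$.

By a union bound, with probability at least $1/2$ this happens for no $i$. If a best set and another set had averages within $\rho$, it would happen for every $i$ in their symmetric difference. ∎

**Proof of Theorem 1.** Set

$$h=6N\gamma,\qquad K=\lceil32h/\delta\rceil,\qquad\rho=2NKh,\qquad\xi=6N^2\rho .$$

Since $h/\delta\ge6$, we have $192\le K\le33h/\delta$. Therefore

$$2N\xi=24N^4Kh\le24\cdot33\cdot36\,N^6\gamma^2/\delta\le2^{15}N^6\gamma^2/\delta ,$$

and it suffices to reach regret at most $2N\xi$. Every decision has regret at most $N$, so we may assume $\xi<1/2$. Then $\rho<1/2$ and $h<1/2$. We describe one round, starting from $x\in X$ with $G=r(x,c)>2N\xi$.

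**Step 1. Isolate an improving move.** Let $x^D$ be $x$ with the coordinates in $D$ flipped. Put $s_i=1-2x_i$ and $v_i=s_ic_i$, so that

$$x^D-x=\sum_{i\in D}s_ie_i,\qquad c^\top(x^D-x)=\sum_{i\in D}v_i .$$

Apply Lemma 4 to $\mathcal F=\{D\ne\emptyset:x^D\in X\}$. Call the round *successful* if the set $D^*$ of that lemma exists, and assume this through Step 4.

Some $D\in\mathcal F$ leads to an optimum, so $\mathrm{avg}_v(D)\ge G/N$. Since $0\le v_i'-v_i\le\xi$, we get $\mathrm{avg}_v(D^*)\ge G/N-\xi\ge G/(2N)$. As $|D^*|\ge1$,

$$r(x^{D^*},c)\le\Big(1-\frac1{2N}\Big)G. \tag{4}$$

**Step 2. Build lines of label distributions.** For $k\in[N]$, $a\in\{0,\dots,K-1\}^N$ and $t\in[-4,4]$, define

$$q_i=\frac{s_i(v_i'+kha_i-t)}6,\qquad p_{k,a,t}(\pm e_i)=\frac{1\pm q_i}{2N}.$$

We have $v_i'\in[-1,3/2]$ and $0\le kha_i\le NKh<1/4$, so $|q_i|\le1$. Thus $p_{k,a,t}$ is a distribution. It is affine in $t$, and its mean $\mu=q/N$ satisfies

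$$\mu^\top(x^D-x)=\frac{|D|}{6N}\big(\mathrm{avg}_{v'+kha}(D)-t\big). \tag{5}$$

The function $t\mapsto H(p_{k,a,t})$ is concave with values in $[0,1]$. Let $\Lambda(k,a)$ be the list that Lemma 2 computes for it. This list has at most $16h/\delta\le K/2$ entries.

**Step 3. Each list contains a linear measurement of $D^*$.** Let $k=|D^*|$, let $d$ be the indicator vector of $D^*$, and let $j_0=\lfloor\mathrm{avg}_{v'}(D^*)/h\rfloor$. We claim that

$$j_0+a^\top d\in\Lambda(k,a)\qquad\text{for every }a. \tag{6}$$

Put $j=j_0+a^\top d$ and

$$t^*=\mathrm{avg}_{v'+kha}(D^*)=\mathrm{avg}_{v'}(D^*)+h\,a^\top d\ \in\ [jh,(j+1)h).$$

Since $t^*\in[-1,7/4]$, we have $|jh|\le2$. Every other $D\in\mathcal F$ satisfies

$$\mathrm{avg}_{v'+kha}(D)<\mathrm{avg}_{v'}(D^*)-\rho+NKh\le t^*-3h<(j-2)h .$$

Now apply (5) at two prices.

- At $t=(j+2)h$, every $D\in\mathcal F$ loses at least $h/(6N)=\gamma$ relative to $x$. So $x$ is optimal with margin at least $\gamma$.
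- At $t=(j-2)h$, the set $D^*$ gains at least $2\gamma$ relative to $x$, and every other set loses. So $x^{D^*}$ is optimal with margin at least $\gamma$.

Lemma 1 gives $\Delta_j\ge\delta$, and Lemma 2 gives (6).

**Step 4. Decode.** The algorithm does not know $|D^*|$ or $j_0$. It tries every $k\in[N]$ and every $j'\in\Lambda(k,0)$. For each pair it runs Lemma 3 with the oracle

$$a\mapsto(\Lambda(k,a)-j')\bmod K .$$

By (6) with $a=0$, the pair $(|D^*|,j_0)$ is tried. By (6) again, the output for that pair contains $d$. The algorithm tests $x^D$ for feasibility for each output set $D$. It moves to the best feasible one under $c$, unless $x$ is at least as good.

**Step 5. Iterate.** Regret never increases, and it starts at no more than $N$. While it exceeds $2N\xi$, each round is successful with conditional probability at least $1/2$, and (4) then applies. Let $S=2N\lceil\log_2(1/\xi)\rceil$. Since $N(1-1/(2N))^S\le N\xi$, at most $S$ successful rounds are needed. The expected number of rounds needed is at most $2S$. By Markov's inequality, $8S$ rounds suffice with probability at least $3/4$.

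Each round, successful or not, computes $O(N^2K^2)$ lists, and $K=O(N\gamma/\delta)$. All numbers have polynomial length. This gives the stated running time. ∎

When the oracle is a randomized algorithm as in A3, we take medians of repeated runs so that all answers are accurate with probability at least $11/12$. We stop the computation if it exceeds its time bound. The overall success probability is at least $2/3$.

## C Proof of Theorem 2 and Its Corollaries

**Step 1. Least squares.** Its Bayes risk is $(\mathbb E_p\|y\|_2^2-\|\mu_p\|_2^2)/N$, so it is trainable. Let $R$ be the regret at a feature value $w$, and let $t>0$. If $0<R\le t$, then $m(\mu_w)\le t$. Hence

$$R\le t\,\mathbf 1[m(\mu_w)\le t]+R^2/t .$$

The margin condition holds trivially for $t\ge1$, so (1) gives $\mathrm{Regret}\le t^{1+\kappa}+N^2\,\mathrm{Excess}/t$ for all $t>0$. Balancing the two terms gives $\mathrm{Regret}\le2(N^2\,\mathrm{Excess})^{\alpha_\kappa}$. This proves part 1.

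**Step 2. From a regret bound to calibration.** Suppose (3) holds with constant $C$. Let $\gamma\in(0,1)$, let $m(\mu_p)\ge\gamma$, and let $\psi(u)$ be suboptimal for $\mu_p$. Consider data with two feature values.

- The first has probability $\gamma^\kappa$, label law $p$ and prediction $u$.
- The second has the deterministic label $2x^0-\mathbf 1$ for some $x^0\in X$, whose margin is at least $1$. Its prediction has arbitrarily small excess loss.

These data satisfy the $\kappa$-margin condition, and the regret is at least $\gamma^{1+\kappa}$. So (3) gives $\gamma^{1+\kappa}\le C(\gamma^\kappa E(u,p))^\alpha$. Therefore

$$\delta_L(\gamma)\ge C^{-1/\alpha}\gamma^{\theta},\qquad\theta=\frac{1+\kappa}\alpha-\kappa. \tag{7}$$

Here $\theta<2$ exactly when $\alpha>\alpha_\kappa$. The hard-margin bound discussed after Theorem 2, applied to a single feature value, gives an inequality of the same form with $\theta=1+\beta<2$.

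**Step 3. From calibration to an algorithm.** Choose an integer $n_0\ge1$ with $\theta\le2-1/n_0$, and an integer polynomial $Q=Q(|I|)\ge\max(1,C^{1/\alpha})$. For an integer $T\ge2$, put

$$\gamma=T^{-n_0},\qquad\delta=\gamma^{2-1/n_0}/Q=T\gamma^2/Q .$$

Then $\delta\le\gamma$, and $\delta\le\delta_L(\gamma)$ by (7). Theorem 1 returns a decision with regret at most $2^{15}N^6Q/T$. Both $\gamma/\delta$ and $1/\delta$ are polynomial in $T$ and $|I|$, so A3 implements the oracle in polynomial time. Taking $T=\lceil2^{15}N^6Q/\eta\rceil$ achieves any error $\eta\le1$. This proves part 2.

**Step 4. The decision loss.** Every $x\in X$ is the solver's output at $u=2x-\mathbf 1$. So the decision loss has $H(p)=(N-\sigma(\mu_p))/(2N)\in[0,1]$, and $\mathrm{Regret}=2N\cdot\mathrm{Excess}$. For a pseudo-polynomial class, $\sigma(\mu_p)$ can be approximated as A3 requires. This proves part 3. ∎

**Proof of Corollary 2.** If $\alpha=1$, then $\theta=1$, and we may take $n_0=1$ in Step 3. Now $\gamma/\delta=Q$ does not depend on $T$. The total time is therefore polynomial in the input length and $\log T$. For a nonzero integer vector $c$, run the algorithm on $c/\|c\|_\infty$ with $\eta=1/(2\|c\|_\infty)$. The regret for $c$ is an integer that is at most $1/2$, so it is zero. ∎

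**Proof of Corollary 3.** Step 3 queries only distributions on the labels $\pm e_i$, and it keeps the instance fixed. For these two problems the instance depends only on $n$, and so does the preprocessing string. We obtain a randomized polynomial-time algorithm with polynomial advice for three-dimensional matching or Hamiltonian cycle. Since $\mathrm{BPP/poly}=\mathrm{P/poly}$, it follows that $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

## D Proof of Theorem 3

We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.

Suppose a trainable family has $\delta_L(\varepsilon N)\ge2^{15}\varepsilon^2$ on all instances with large $N$. Let $F$ be a formula with a unique satisfying assignment $d\in\{0,1\}^n$. Let $R$ be a sufficiently large polynomial in $|F|$, and put $N=8R$. Let $K=2^B$ be the largest power of two that is at most $1/(16\varepsilon)$. Then $K\ge2$, $K>1/(32\varepsilon)$ and $B=O(\log N)$.

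**Step 1. An instance for each measurement.** For $a\in\{0,\dots,K-1\}^n$, build a NAND circuit of size $\mathrm{poly}(|F|,B)$. On input $d'$, it computes $F(d')$ and the bits $\beta_1,\dots,\beta_B$ defined by

$$\frac{a^\top d'\bmod K}{K}=\sum_{l=1}^B\beta_l2^{-l}.$$

Introduce the following binary variables and linear constraints.

- There are $R$ equal copies of a switch $z$.
- Each input and each gate has a variable, which is at most $z$.
- A gate $o$ with inputs $o'$ and $o''$ satisfies $o\ge z-o'$, $o\ge z-o''$ and $o\le2z-o'-o''$.
- The gate that computes $F$ equals $z$.
- Each bit $\beta_l$ has $n_l=\lceil R2^{-l}\rceil$ further equal copies.

Since $\sum_ln_l\le R+B$, there are at most $4R$ variables. Pad to exactly $4R$ with variables fixed at zero, and group each variable with its complement. This is an instance of (2) in dimension $N$.

It has exactly two feasible points. If $z=0$, all the variables above vanish. If $z=1$, they record the computation on the input $d$. We present the instance with the first point.

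**Step 2. A line of labels.** For $t\in[-4,4]$, let $y(t)$ give reward $-t/4$ to each copy of $z$, reward $R2^{-l}/(4n_l)$ to each of the $n_l$ copies of $\beta_l$, and reward zero elsewhere. Let $p_t$ be the mixture of the labels $y(-4)$ and $y(4)$ with mean $y(t)$.

Put $h=1/K$ and $j=a^\top d\bmod K$. Under $y(t)$, the two feasible points have values $0$ and $R(jh-t)/4$. At $t=(j\pm2)h$ the optimal decisions differ, and both margins equal

$$\frac R{2K}=\frac N{16K}\ge\varepsilon N .$$

By Lemma 1, the function $t\mapsto H(p_t)$ has $\Delta_j\ge2^{15}\varepsilon^2\ge32/K^2$.

**Step 3. Decode.** Apply Lemma 2 with $\delta=32/K^2$. It needs $H$ within $1/K^2$, which A3 provides in polynomial time. It returns at most $16h/\delta=K/2$ integers, among them $a^\top d\bmod K$. Lemma 3 now gives fewer than $K$ candidates, one of which is $d$. Testing each against $F$ finds it. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

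## E Proof of Theorem 4 and Corollary 1

Every point of $X$ is a vertex of $\mathrm{conv}(X)$. We use the standard fact that, for a vertex $x$ and any $x'\in X$, the difference $x'-x$ is a nonnegative combination of the edge directions leaving $x$.

**Part 1.** Let $\mathcal D$ be the set of edge directions. Give each $d\in\mathcal D$ a variable $u_d\in[-1,1]$, placed in a block to which $d$ is visible. The loss

$$L(u,y)=\frac1{2N|\mathcal D|}\sum_{d\in\mathcal D}\big(N-u_d\,d^\top y\big)$$

is separable and takes values in $[0,1]$. Let $s_d=1$ if $u_d\ge0$, and $s_d=-1$ otherwise. With $\mu=\mu_p$,

$$2N|\mathcal D|\,E(u,p)=\sum_d\big(|d^\top\mu|-u_d\,d^\top\mu\big)\ge\sum_d(-s_d\,d^\top\mu)_+ . \tag{8}$$

Consider the cone $Q_s=\{c:s_d\,d^\top c\ge0\text{ for all }d\}$. Pick $c_s$ in its relative interior, and let $\psi(u)$ be a decision $x_s$ that is optimal for $c_s$.

We claim that $x_s$ is optimal throughout $Q_s$. Let $d$ be an edge direction leaving $x_s$, so that $d^\top c_s\le0$. If $s_d=-1$, then $d^\top c\le0$ on $Q_s$. If $s_d=1$, then $d^\top c$ is nonnegative on $Q_s$ and vanishes at a relative interior point, so it vanishes on $Q_s$. No edge improves on $x_s$, which proves the claim.

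Hoffman's (1952) bound states that for each matrix $W$ there is a constant $C_W$ such that every $\mu$ is within $\ell_1$ distance $C_W\|(-W\mu)_+\|_1$ of $\{c:Wc\ge0\}$. Apply it to each of the finitely many cones $Q_s$. By (8), some $c\in Q_s$ has $\|c-\mu\|_1\le C\,E(u,p)$. Since $x_s$ is optimal for $c$,

$$r(x_s,\mu)\le\|c-\mu\|_1\le C\,E(u,p).$$

Averaging over the features proves part 1.

**Part 2.** Let $d=x'-x$ be an edge direction that is not visible.

**Step 1. Each block misses a way to cross the boundary.** For each $j$ there are labels $y^j$ and $\bar y^j$ with $\phi_j(y^j)=\phi_j(\bar y^j)$ and $d^\top(y^j-\bar y^j)\ne0$. Let $\mathcal S$ consist of these labels, the labels $\pm e_i$, and $0$. Extend $p\mapsto\mu_p$ linearly to signed measures on $\mathcal S$. Let $V$ be the space of signed measures of total mass zero, and let $V_0=\{v\in V:d^\top\mu_v=0\}$. Writing $[y]$ for the point mass at $y$, put

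$$v_j=\frac{[y^j]-[\bar y^j]}{d^\top(y^j-\bar y^j)},\qquad z_j=v_1-v_j .$$

Then $d^\top\mu_{v_j}=1$ and $z_j\in V_0$.

For a separable surrogate, $H=\sum_jH_j$, where $H_j\ge0$ is the Bayes risk of block $j$. Each $H_j$ is concave and depends only on the law of $\phi_j(y)$. Adding a multiple of $v_j$ does not change that law. Hence

$$H_j(p\pm\gamma v_1)=H_j(p\pm\gamma z_j) \tag{9}$$

whenever both arguments are distributions.

**Step 2. A patch of the boundary.** Since $x$ and $x'$ are adjacent, some vector $c^\circ$ has exactly these two optimal decisions. The means of full-support distributions on $\mathcal S$ fill the interior of $\mathrm{conv}(\mathcal S)$, which contains $0$. After scaling, $c^\circ$ is therefore the mean of a full-support distribution $p^\circ$.

Choose a small ball $\mathcal B$ around $p^\circ$ in the affine space $p^\circ+V_0$, and a small $\gamma_0>0$. For $p\in\mathcal B$ and $\gamma\le\gamma_0$, all arguments in (9) then have full support, and $x$ and $x'$ are the top two decisions at their means. The means of $p\pm\gamma v_1$ have margin $\gamma$ and different optimal decisions. Lemma 1 and (9) give

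$$\delta_L(\gamma)\le\sum_j\big[2H_j(p)-H_j(p+\gamma z_j)-H_j(p-\gamma z_j)\big]\qquad\text{for all }p\in\mathcal B. \tag{10}$$

**Step 3. Average along the boundary.** Every shift in (10) lies in $V_0$. Fix a smooth probability density $\omega$ on $p^\circ+V_0$ with compact support in the interior of $\mathcal B$. Reduce $\gamma_0$ so that the shifts of this support by $\pm\gamma z_j$ stay in $\mathcal B$. Integrating (10) against $\omega$ and changing variables gives

$$\delta_L(\gamma)\le\sum_j\int_{\mathcal B}H_j(p)\,\big[2\omega(p)-\omega(p-\gamma z_j)-\omega(p+\gamma z_j)\big]\,dp .$$

By Taylor's theorem, each bracket is at most $C'\gamma^2$ in absolute value. Since $H_j\ge0$ and $\sum_jH_j\le1$,

$$\delta_L(\gamma)\le C'\,\mathrm{vol}(\mathcal B)\,\gamma^2 .$$

None of $\mathcal B$, $\omega$, $\gamma_0$ and $C'$ depends on the surrogate. Finally, a bound (3) with $\alpha>\alpha_\kappa$ would give (7) with $\theta<2$, which contradicts this estimate as $\gamma\downarrow0$. ∎

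**Proof of Corollary 1.** We first show that some edge direction meets two groups. Suppose not. Then each edge direction leaving a decision $x$ has the form $e_i-e_{i'}$, where $i'$ is the option that $x$ picks in the group of $i$. Let $x'\in X$ pick $i\ne i'$ in that group. Coordinate $i$ of $x'-x$ is positive, so $e_i-e_{i'}$ must be one of these directions, and $x+e_i-e_{i'}\in X$.

Thus the choice of a feasible decision in any one group can be replaced by that of any other feasible decision. So $X$ is the product of its projections, contrary to assumption.

Let $d$ be an edge direction that meets two groups. For each $g$, choose $i\notin g$ with $d_i\ne0$. In the open set where $\chi$ is constant, take two labels that differ only in coordinate $i$. They have the same view $\phi_g$ and different values of $d^\top y$. Hence $d$ is not visible. ∎
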